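# Betweenness Centrality Without the Diameter: Exact Algorithms and an Algebraic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betweenness centrality scores a vertex by the share of shortest paths that it carries. Kintali computed it for all vertices of an undirected graph with weights in $\{1,\dots,M\}$ in $O(Mn^{\omega}\mathrm{Diam}(G))$ time, with arithmetic at unit cost. In the same model we give an exact deterministic algorithm that takes $\tilde O(Mn^{\omega})$ time for every diameter and can be run in polylogarithmic parallel time. For directed unweighted graphs we give an exact Monte Carlo algorithm that takes $O(n^{2.4994})$ time in this model. We also prove that an arithmetic circuit computing the betweenness of a single vertex as a function of the edge multiplicities needs $\Omega(n^{\omega})$ gates in the worst case.

## 1 Introduction

When traffic in a network follows shortest routes, some vertices carry much more of it than others. Betweenness centrality, defined by Anthonisse [4] and Freeman [15], measures this load. It is a standard tool in the study of social, biological and transportation networks. Its value depends on all the shortest paths between every pair of vertices, which makes it expensive to compute.

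Brandes [7] computes all betweenness values in $O(nm+n^2\log n)$ time, which is cubic on dense graphs. Kintali [18] applied fast matrix multiplication and obtained $O(n^\omega \mathrm{Diam}(G))$ for undirected unweighted graphs and $O(Mn^\omega \mathrm{Diam}(G))$ for weights in $\{1,\dots,M\}$. The matrix multiplication exponent is now known to satisfy $\omega\le 9/4$ [20], but these bounds still exceed $n^3$ when the diameter is large.

Distances can be computed without such a factor. In undirected graphs they take $\tilde O(Mn^\omega)$ time [22, 23]. In directed unweighted graphs, Zwick's algorithm [27] now takes $n^{2.5+o(1)}$ time. The subcubic distance product of Alman and Vassilevska Williams [2] brings that exponent slightly below $2.5$ [25].

Abboud, Grandoni and Vassilevska Williams [1] related the betweenness of one vertex to distance problems when shortest paths are unique. The work closest to ours is that of Chan, Vassilevska Williams and Xu [11] on unweighted graphs. They count shortest paths exactly, and compute the betweenness of a given vertex, in $\tilde O(n^3)$ time on a word RAM. Modulo a small integer, they count shortest paths in $\tilde O(n^\omega)$ time in undirected graphs and $\tilde O(n^{(3+\omega)/2})$ time in directed graphs. The last exponent is $2.625$ with the current bound on $\omega$.

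### 1.1 Betweenness Centrality

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, $m$ edges and weights $w(e)\in\{1,\dots,M\}$. Undirected graphs are assumed connected, and each undirected edge is regarded as two arcs. We write $d(s,t)$ for the distance from $s$ to $t$, and $\mathrm{Diam}(G)$ for the largest distance. Let $\lambda_{st}$ be the number of shortest paths from $s$ to $t$, and $\lambda_{st}(v)$ the number of those that contain $v$. Then
$$BC(v)=\sum_{s\ne v\ne t}\frac{\lambda_{st}(v)}{\lambda_{st}} .$$
Such sums always range over ordered pairs $s\neq t$ with $d(s,t)<\infty$.

Give each arc $(u,v)$ an indeterminate $a_{uv}$, its *multiplicity*, and define the *path polynomials*
$$P_{st}(a)=\sum_{\pi\text{ a shortest path from }s\text{ to }t}\ \prod_{e\in\pi}a_e,\qquad P_{ss}=1 .$$
Thus $\lambda_{st}=P_{st}(\mathbf 1)$. Weighting every path in the definition of $BC(v)$ by its monomial gives a rational function $BC(v;a)$. At positive integers $a$, this is the betweenness in the multigraph with $a_e$ copies of each arc $e$.

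A *circuit* is a straight-line program with constants and the operations $+,-,\times,\div$. We use the Baur–Strassen theorem in the following form.

**Theorem 1.1** ([5]). *Suppose a circuit with $L$ gates computes $f_1,\dots,f_r$ and has been evaluated at a point without dividing by zero. Given "seeds" $c_1,\dots,c_r$, one reverse sweep of $O(L+r)$ operations evaluates $\sum_j c_j\,\partial f_j/\partial a_e$ at that point for all inputs $a_e$. The sweep is itself a circuit, and it divides only by values by which the original circuit divides.*

### 1.2 Our Results

As in [7, 18], an arithmetic operation takes unit time, except in Section 5. The notation $\tilde O$ hides polylogarithmic factors. In upper bounds, a matrix multiplication exponent is understood to be increased by an arbitrarily small constant, so that a fixed bilinear algorithm over $\mathbb Q$ attains it.

We remove the diameter factor from Kintali's bounds. For undirected graphs with weights in $\{1,\dots,M\}$, we compute all betweenness values exactly and deterministically in $\tilde O(Mn^\omega)$ time. For unweighted graphs the time is $O(n^\omega\log(1+\mathrm{Diam}(G)))$ (Theorem 3.7). These match the bounds of [22, 23] for distances alone. The algorithm also runs in polylogarithmic parallel time with $\tilde O(Mn^\omega)$ work (Theorem 3.8). The parallel algorithm of [18] needs $O(n^2)$ time on $n$ processors for its backward pass on general graphs.

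For directed unweighted graphs, we compute all betweenness values exactly, with high probability, in $O(n^{2.4994})$ time (Theorem 4.6).

We prove that the exponent $\omega$ is optimal among circuits that compute $BC(v;a)$, even for one vertex of an unweighted graph of diameter two (Theorem 2.1). Our undirected algorithm yields such circuits. This is not a lower bound for arbitrary algorithms.

Our algorithms do not exploit unit-cost arithmetic by packing many values into one long number. On a word RAM, if all path counts are at most $2^b$ with $b\ge\log n$, they achieve relative error $2^{-b}$ at the price of a factor $\tilde O(b)$ (Theorem 5.1).

Both algorithms have a *forward pass*, which builds a small circuit for all the $P_{st}$, and a *backward pass*, which differentiates it. Centralities have been written as logarithmic derivatives of path sums before [19], and Theorem 1.1 has been applied to other graph problems [13]. For undirected unweighted graphs, the counting method of [11] could serve as the forward pass. Our main technical contributions are the forward passes for weighted graphs and for directed graphs.

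## 2 Lower Bounds

The lower bound of [18] applies to path-comparison algorithms, which excludes algebraic methods. We prove a bound for circuits. The circuit may be tailored to the graph, and we set $a_{uv}=a_{vu}$.

The *border rank* of a complex tensor is the least $r$ such that the tensor is a limit of tensors of rank at most $r$. By Bini's theorem [6, 9], the tensor of $N\times N$ matrix multiplication has border rank at least $N^\omega$. The truncation step below is Strassen's method for eliminating divisions (see [9]).

**Theorem 2.1.** *For every $n=4N+1$ there are an undirected unweighted $n$-vertex graph of diameter two and a vertex $v$ such that every circuit over $\mathbb C$ computing $BC(v;a)$ has $\Omega(n^\omega)$ gates.*

*Proof.* Take $v$ and four sets $S,T,K_1,K_2$ of $N$ vertices each. Join all pairs of vertices except the pairs with one end in $S$ and the other in $T$. Then
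$$f(a):=BC(v;a)=2\sum_{s\in S,\,t\in T}\frac{a_{sv}a_{vt}}{a_{sv}a_{vt}+\sum_{k\in K_1\cup K_2}a_{sk}a_{kt}} .$$
Let $X,Y,Z$ be the blocks of variables on $S\times K_1$, $K_1\times T$ and $K_2\times T$. Let $\mathcal T(a)$ be the tensor of third partial derivatives of $f$ at $a$, taken with respect to one variable from each block.

Choose $a^*$ with $X=Y=Z=0$, the identity matrix on $S\times K_2$, and all other variables equal to $1$. If only $X,Y,Z$ vary, then
$$f=2\sum_{s,t}\bigl(1+Z_{st}+(XY)_{st}\bigr)^{-1},$$
where $K_2$ is identified with $S$. The trilinear part of this expansion is $4\sum_{s,t}Z_{st}(XY)_{st}$. Hence $\mathcal T(a^*)$ is four times the matrix multiplication tensor. Also, $\mathcal T$ is continuous at $a^*$, because all denominators of $f$ equal $1$ there.

Suppose $f$ has a circuit with $L$ gates. By Theorem 1.1, the derivatives $\partial f/\partial Z_{st}$ have a common circuit with $O(L)$ gates. Let $a^0$ be a point at which this circuit does not divide by zero. Expand each gate $g$ around $a^0$ in the increments of $X$ and $Y$. Denote its constant, $X$-linear, $Y$-linear and bilinear parts by $g_0,g_X,g_Y,g_{XY}$. We have
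$$(gh)_{XY}=g_0h_{XY}+h_0g_{XY}+g_Xh_Y+h_Xg_Y,\qquad (1/g)_{XY}=-\frac{g_{XY}}{g_0^2}+\frac{2g_Xg_Y}{g_0^3}.$$
By induction, all the bilinear parts lie in the span of $O(L)$ products of a linear form in $X$ with a linear form in $Y$. So $\mathcal T(a^0)$ has rank $O(L)$. The points $a^0$ are dense, so $\mathcal T(a^*)$ has border rank $O(L)$. Therefore $L=\Omega(N^\omega)$. ∎

Kintali [18] conjectured that one betweenness value is as hard to compute as all of them. Theorems 2.1 and 3.7 give an analogue for circuits on undirected unweighted graphs: both problems have worst-case exponent exactly $\omega$.

## 3 An Algebraic Method

In this section $G$ is undirected. A *polynomial product* is a product of two $n\times n$ matrices whose entries are polynomials in $x$ of degree $O(M)$. It has a division-free circuit of size $O(n^\omega M\log^2(2M))$ and polylogarithmic depth [10]. The *distance product* of $X$ and $Y$ has entries $\min_k(X_{sk}+Y_{kt})$.

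### 3.1 Forward Pass

We first compute the distances. They determine the wiring of the circuit.

**Theorem 3.1** ([22, 23], with the correction in [14]). *All distances in $G$ can be computed deterministically in $\tilde O(Mn^\omega)$ time. The algorithm has $O(\log(nM))$ rounds, each consisting of entrywise operations and distance products with finite entries of absolute value $O(M)$. For $M=1$, time $O(n^\omega\log(1+\mathrm{Diam}(G)))$ suffices.*

The *level* of a pair $(s,t)$ is $\lceil d(s,t)/M\rceil$. For a matrix $X$ and a set $\mathcal B$ of levels, $X[\mathcal B]$ denotes $X$ with all entries at other levels set to zero. Let $P=(P_{st})$. Let $A_{uk}=a_{uk}$ if $(u,k)$ is an arc with $w(u,k)=d(u,k)$, and $A_{uk}=0$ otherwise. Note that $A$ is supported on level $1$.

**Definition 3.2.** The *tight product* of $X$ and $Y$ is given by
$$(X\odot Y)_{st}=\sum_{k:\ d(s,k)+d(k,t)=d(s,t)}X_{sk}Y_{kt}.$$

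The next lemma extends Seidel's use of distances modulo a small number [22]. It is the only step of the circuit construction that needs $G$ to be undirected.

**Lemma 3.3.** *Let $i\ge1$. Suppose $X$ is supported on levels $i-1$ and $i$, and $Y$ is supported on levels that are all congruent modulo $2i$. Then $X\odot Y$ can be computed with two polynomial products.*

*Proof.* The levels of $Y$ fall into at most two classes modulo $4i$. By linearity it is enough to treat one class, say that of $c$, with one product.

If $(s,k)$ is in the support of $X$, then the triangle inequality and $d(k,s)=d(s,k)$ give
$$0\le d(s,k)+d(k,t)-d(s,t)\le 2d(s,k)\le 2iM .$$
Hence $d(s,k)+d(k,t)=d(s,t)$ holds if and only if it holds modulo $4iM$.

On the support of $X$, write $d(s,k)=(i-2)M+\alpha_{sk}$ with $1\le\alpha_{sk}\le2M$. On the support of $Y$, write $d(k,t)\equiv(c-1)M+\beta_{kt}\pmod{4iM}$ with $1\le\beta_{kt}\le M$. Multiply the matrices $(X_{sk}x^{\alpha_{sk}})$ and $(Y_{kt}x^{\beta_{kt}})$. At most one $j\in[2,3M]$ satisfies
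$$j+(i+c-3)M\equiv d(s,t)\pmod{4iM}.$$
The coefficient of $x^j$ in entry $(s,t)$ of the product is $(X\odot Y)_{st}$. If there is no such $j$, then $(X\odot Y)_{st}=0$. ∎

In a weighted graph, a path may have several vertices at one level relative to its endpoint. Splitting paths at these vertices would count them repeatedly. We split each path instead at the unique arc on which it crosses a threshold.

---
**Jump**$(i,\mathcal B)$

*Input:* $P[\{i-1,i\}]$ and $P[\mathcal B]$, where $i\geq1$ and the levels in $\mathcal B$ are congruent modulo $2i$.

1. $Z\leftarrow (A\odot P[\mathcal B])\,[\mathcal B+1]$.
2. Return $(P[\{i-1,i\}]\odot Z)\,[\mathcal B+i]$.

---

**Lemma 3.4.** *Jump$(i,\mathcal B)$ returns $P[\mathcal B+i]$ and uses at most four polynomial products.*

*Proof.* Lemma 3.3 applies to Step 1 with parameter $1$, and to Step 2 with parameter $i$. This gives the cost. For correctness, fix $b\in\mathcal B$, and note that $b\pm1\notin\mathcal B$.

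Let $(u,t)$ have level $b+1$. If $(u,k)$ is the first arc of a shortest path from $u$ to $t$, then $(k,t)$ has level $b$ or $b+1$. So $Z_{ut}$ is the sum of the monomials of those shortest paths from $u$ to $t$ whose second vertex $k$ has $d(k,t)\le bM$.

Now let $(s,t)$ have level $b+i$. Every shortest path from $s$ to $t$ has exactly one arc $(u,k)$ with $d(k,t)\le bM<d(u,t)$. For this arc, $(u,t)$ has level $b+1$, and therefore
$$(i-2)M<d(s,u)<iM .$$
So $(s,u)$ has level $i-1$ or $i$. It follows that $P_{st}=\sum_uP_{su}Z_{ut}$, where $u$ ranges over the vertices such that $d(s,u)+d(u,t)=d(s,t)$, the pair $(s,u)$ has level $i-1$ or $i$, and $(u,t)$ has level $b+1$.

It remains to show that Step 2 adds no other terms. In any of its terms, $(i-2)M<d(s,u)\le iM$, so $(b-1)M<d(u,t)<(b+2)M$. Thus $(u,t)$ has level $b$, $b+1$ or $b+2$. Of these, only $b+1$ lies in $\mathcal B+1$. ∎

We now go up through the powers of two and come back down. Similar schedules are used in [23] and in high-order lifting [24]. Let $i^*$ be the largest power of two that is at most $\lceil \mathrm{Diam}(G)/M\rceil$, and let $A(x)=(a_{uv}x^{w(u,v)})$.

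---
**PathPolynomials**

1. Compute $(I-A(x))^{-1}\bmod x^{M+1}$. For $d(s,t)\le M$, take $P_{st}$ to be the coefficient of $x^{d(s,t)}$ in entry $(s,t)$.
2. For each power of two $i<i^*$, in increasing order, call Jump$(i,\{i-1\})$ and Jump$(i,\{i\})$.
3. For $i=i^*,i^*/2,\dots,1$, call Jump$(i,\{0,2i,4i,\dots\})$.

---

*Correctness.* The coefficient in Step 1 sums over the walks of length $d(s,t)$ from $s$ to $t$. Since weights are positive, these are exactly the shortest paths. So Step 1 gives levels $0$ and $1$. It takes $O(\log(2M))$ polynomial products by the division-free Newton iteration $R\leftarrow R(2I-(I-A(x))R)$, started at $R=I$.

Round $i$ of Step 2 obtains levels $2i-1$ and $2i$ from levels $i-1$ and $i$. Afterwards, levels $i-1$ and $i$ are known for every power of two $i\le i^*$.

Before round $i$ of Step 3, all levels divisible by $2i$ are known. This holds for $i=i^*$, because the only such level that occurs is $0$. Round $i$ adds the odd multiples of $i$, which maintains the invariant. After round $1$, all levels are known. We have proved the following lemma.

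**Lemma 3.5.** *Given the distances, we can construct a division-free circuit for all the $P_{st}$ with $O(\log(2M)+\log(2i^*))$ stages. Each stage is either a polynomial product or a linear map that selects and combines coefficients within each matrix position, at cost $O(Mn^2)$.*

### 3.2 Backward Pass

The next lemma also holds for directed graphs.

**Lemma 3.6.** *Given a circuit with $L$ gates that computes all the $P_{st}$ and does not divide by zero at $a=\mathbf 1$, all betweenness values can be computed with $O(L+n^2)$ operations.*

*Proof.* Let $\rho(v)$ be the number of vertices $s\ne v$ that reach $v$. Applied to $P_{st}$, the operator $\sum_u a_{uv}\,\partial/\partial a_{uv}$ keeps exactly the monomials of the paths that enter $v$. These are none of the paths if $v=s$, all of them if $v=t$, and the paths through $v$ otherwise. Hence
$$BC(v;a)=\sum_{u:(u,v)\in E}a_{uv}\sum_{s\ne t}\frac1{P_{st}}\frac{\partial P_{st}}{\partial a_{uv}}\;-\;\rho(v).\tag{1}$$
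Evaluate the circuit at $a=\mathbf 1$ and apply Theorem 1.1 with seeds $1/P_{st}$. This yields the inner sum of (1) for all arcs at once. ∎

Combining Theorem 3.1 with Lemmas 3.5 and 3.6 gives our main theorem. Its last assertion holds because (1) is an identity of rational functions.

**Theorem 3.7.** *With unit-cost arithmetic, the betweenness of all vertices of an undirected graph with weights in $\{1,\dots,M\}$ can be computed exactly and deterministically in $\tilde O(Mn^\omega)$ time. For unweighted graphs the time is $O(n^\omega\log(1+\mathrm{Diam}(G)))$. The functions $BC(v;a)$, $v\in V$, have a common circuit whose size obeys the same bounds.*

### 3.3 A Parallel Algorithm

**Theorem 3.8.** *On a CREW PRAM with unit-cost arithmetic, the values in Theorem 3.7 can be computed deterministically in $\log^{O(1)}(nM)$ time with $\tilde O(Mn^\omega)$ work.*

*Proof.* Each distance product in Theorem 3.1 reduces to a polynomial product, by shifting the entries and encoding them as exponents of $x$. So the distances and the forward pass take $O(\log(nM))$ stages, each of polylogarithmic depth.

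We perform the reverse sweep one stage at a time. For a stage $Z(x)=X(x)Y(x)$, let $\bar Z_j$ be the matrix of derivatives of the seeded sum with respect to the coefficient matrix $Z_j$. By the chain rule, the stage contributes $\sum_l\bar Z_{j+l}Y_l^{\mathsf T}$ to $\bar X_j$ and $\sum_jX_j^{\mathsf T}\bar Z_{j+l}$ to $\bar Y_l$. These are coefficients of $\bar Z(x)Y(1/x)^{\mathsf T}$ and $X(1/x)^{\mathsf T}\bar Z(x)$, so two polynomial products suffice. The linear stages are reversed independently at each matrix position. The final sums in (1) take logarithmic depth. ∎

## 4 A Randomized Algorithm for Directed Graphs

In this section $G$ is directed and unweighted, and $n$ is large. "With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$. Let $\mathrm{MM}(n,p,n)$ be the cost of multiplying an $n\times p$ matrix by a $p\times n$ matrix. We use two recent results.

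**Theorem 4.1** ([25]). *In characteristic zero, $\mathrm{MM}(n,n^k,n)\le n^{1+k+1/(4k)+o(1)}$ for $k\ge1/2$.*

**Theorem 4.2** ([21], improving [2]). *The distance product of two $N\times N$ matrices with polynomially bounded integer entries can be computed deterministically in $O(N^{3-\delta})$ time, where $\delta=0.00365$.*

By cutting into square blocks, an $n\times N$ by $N\times n$ distance product takes $O(n^2N^{1-\delta})$ time when $n^{\Omega(1)}\le N\le n$. Smaller inner dimensions are padded, and $\infty$ is represented by a large integer. Within the same time we obtain a *witness*, that is, a minimizing index, for each entry. To do so, scale both matrices by $n+1$ and add $r$ to column $r$ of the first.

Fix the parameters
$$\kappa=0.50062,\quad g=\lceil n^{1-\kappa}\rceil,\quad H=4g,\quad K=\lceil 8n/g\rceil,\quad q=\lceil n^{0.15}\rceil,\quad p=\lceil n^{0.854}\rceil .$$
Note that $K=\Theta(n^\kappa)$.

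### 4.1 Forward Pass

We compute the distances as in [2, 25]. Zwick's algorithm [27] finds them with high probability using one distance product for each of $O(\log n)$ scales $h$. That product has inner dimension $\tilde O(n/h)$ and finite entries $O(h)$. For $h\le H$, polynomial encoding costs $\tilde O(h\,\mathrm{MM}(n,n/h,n))\le\tilde O(H\,\mathrm{MM}(n,K,n))$. For $h>H$, Theorem 4.2 gives $\tilde O(n^2K^{1-\delta})$.

#### 4.1.1 Short Distances

The following lemma adapts the matrix-power algorithm of Karczmarz and Sankowski [16]. We include a proof because we need a circuit that is defined at the particular point $a=\mathbf 1$.

**Lemma 4.3.** *With high probability, in $\tilde O(n^\omega+H\,\mathrm{MM}(n,K,n))$ time we can construct a circuit that computes all $P_{st}$ with $d(s,t)\le H$ and does not divide by zero at $a=\mathbf 1$.*

*Proof.* Choose $y,z\in\{1,\dots,n^{c}\}^n$ at random, for a large constant $c$. Let $B=(a_{uv})+\mathrm{diag}(z)$, with $a_{uv}=0$ for non-arcs. A walk from $s$ to $t$ with $d(s,t)$ steps cannot use a loop, so $P_{st}=(B^{d(s,t)})_{st}$.

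Let $U$ have columns $y,By,\dots,B^{n-1}y$. At $a=\mathbf 1$, $\det U$ is a polynomial in $y,z$ of degree at most $n^2$. Its part of highest degree in $z$ is $\prod_iy_i\prod_{i<j}(z_j-z_i)$, which is nonzero over every field. By the Schwartz–Zippel lemma, $U$ is invertible at $a=\mathbf 1$ with high probability.

The vectors $B^jy$ for $j<3n$ take $O(\log n)$ matrix products, by repeated squaring and doubling the list of vectors [17]. An LUP decomposition at $a=\mathbf 1$ finds an order of the columns of $U$ in which all leading principal minors are nonzero [8]. With that order fixed, recursive block inversion is a circuit of size $\tilde O(n^\omega)$ for $U^{-1}$. It divides only by ratios of these minors.

Put $f_s(j)=(B^jy)_s$. Put $c_t(l)=(U^{-1})_{lt}$ for $0\le l<n$, and $c_t(l)=0$ for $l\ge n$. From $B^k=(B^kU)U^{-1}$ we get
$$(B^k)_{st}=\sum_lf_s(k+l)\,c_t(l).$$
For $0\le i<\lceil n/H\rceil$, define
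$$F_{si}(x)=\sum_{j=0}^{2H-1}f_s(iH+j)\,x^j,\qquad C_{it}(x)=\sum_{j=0}^{H-1}c_t(iH+j)\,x^{H-1-j}.$$
For $0\le k\le H$, the coefficient of $x^{k+H-1}$ in $(FC)_{st}$ is $(B^k)_{st}$. The product $FC$ costs $\tilde O(H\,\mathrm{MM}(n,K,n))$. ∎

#### 4.1.2 Long Distances

The remaining pairs are treated in phases. Suppose $P_{st}$ has been computed for all pairs with $d(s,t)\le h$, where $h\ge H$. The next phase treats the *active* pairs, those with $h<d(s,t)\le2h-2g$. Since $2h-2g\ge3h/2$, there are $O(\log n)$ phases.

Consider the integer intervals $J_1=(h-2g,h-g]$ and $J_2=(h-g,h]$, and the *layers*
$$L_\ell(s,t)=\{k:\ d(s,k)=\ell,\ d(k,t)=d(s,t)-\ell\}.$$
For an active pair and any position $\ell\in J_1\cup J_2$, each shortest path meets $L_\ell(s,t)$ exactly once. Hence
$$P_{st}=\sum_{k\in L_\ell(s,t)}P_{sk}P_{kt},\tag{2}$$
and all factors on the right are already known.

Call an out-sphere $\{k:d(s,k)=\ell\}$ or an in-sphere $\{k:d(k,t)=\ell\}$ *thin* if it has at most $K$ vertices. For each center and direction, at most $g/8$ spheres are not thin. A position $\ell$ is *thin for $(s,t)$* if the out-sphere of $s$ of radius $\ell$ and the in-sphere of $t$ of radius $d(s,t)-\ell$ are both thin. All but at most $g/4$ positions are thin for $(s,t)$. We list all spheres in advance, in $O(n^2)$ time.

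Scanning one thin sphere per pair, as in [3], would evaluate (2) in $O(n^2K)$ time. This exceeds $n^{2.5}$. To do better we separate pairs with many witnesses from pairs with few, a distinction used for counting problems in [12]. Let $W(s,t)$ be the union of the layers $L_\ell(s,t)$ over the positions $\ell\in J_1\cup J_2$ that are thin for $(s,t)$. An active pair is *heavy* if $|W(s,t)|>gq$, and *light* otherwise.

**Lemma 4.4.** *With high probability, in time*
$$\tilde O\!\left(\frac Kq\Bigl(\mathrm{MM}(n,p,n)+\frac{n^2K^2}{p}\Bigr)\right)$$
*we can extend the circuit to an explicit set of active pairs that includes all heavy pairs.*

*Proof.* Put each vertex in a set $R$ independently with probability $c\ln n/(gq)$. With high probability, $|R|=\tilde O(K/q)$ and $R$ meets $W(s,t)$ for every heavy pair.

For each $r\in R$, define two matrices. Let $X_{sk}=P_{sk}$ if $d(s,k)=d(s,r)\le h$ and this out-sphere of $s$ is thin. Let $Y_{kt}=P_{kt}$ if $d(k,t)=d(r,t)\le h$ and this in-sphere of $t$ is thin. All other entries are zero. If $r\in W(s,t)$, which can be tested in constant time, then $(XY)_{st}=P_{st}$ by (2).

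Each matrix has at most $nK$ nonzero entries, in positions known from the distances. We multiply them by the method of Yuster and Zwick [26]. The $p$ fullest columns of $X$, with the corresponding rows of $Y$, are handled by one dense product. Every other column of $X$ has at most $nK/p$ nonzero entries. So there are at most $(nK/p)\cdot nK$ remaining terms, and we add them directly. ∎

A light pair has small layers, but we must list one of them completely, and random samples miss most of its vertices. We find these vertices through their descendants. Every vertex at a position in $J_1$ is followed by many vertices at positions in $J_2$, and one of those will be sampled.

**Lemma 4.5.** *With high probability, in time*
$$\tilde O\bigl(qn^2(K/q)^{1-\delta}+nK^2+n^2q^2\bigr)$$
*we can extend the circuit to any given set of light pairs.*

*Proof.* Run the following algorithm with a large constant $c$.

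---
**ListLayers**

1. Repeat $\lceil cq\ln n\rceil$ times:
   - Put each vertex in a set $Q$ independently with probability $1/(gq)$.
   - For $r\in Q$, let $D'_{sr}=d(s,r)$ if this distance is in $J_2$ and its out-sphere around $s$ is thin. Let $D''_{rt}=d(r,t)$ if this distance is finite and its in-sphere around $t$ is thin. All other entries are $\infty$.
   - Compute the distance product of $D'$ and $D''$ with witnesses. For each given pair whose entry equals $d(s,t)$, add the witness to a list $C(s,t)$.
2. Choose $\lceil c\ln n\rceil$ random positions $\ell\in J_1$. For each of them, each $s$ whose out-sphere of radius $\ell$ is thin, and each $r$ sampled in Step 1 with $d(s,r)\in J_2$, list $L_\ell(s,r)$ by scanning that sphere.
3. For each given pair $(s,t)$, find a chosen $\ell$ for which all the sets $L_\ell(s,r)$, $r\in C(s,t)$, were listed and have size at most $4q$. Evaluate (2) over the union of these sets.

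---

We first show that, with high probability, every given light pair and every $\ell\in J_1$ satisfy
$$L_\ell(s,t)=\bigcup_{r\in C(s,t)}L_\ell(s,r).\tag{3}$$
Each $r\in C(s,t)$ lies on a shortest path from $s$ to $t$, at a position after $\ell$. So $L_\ell(s,r)\subseteq L_\ell(s,t)$.

Conversely, let $k\in L_\ell(s,t)$, and fix a shortest path from $s$ to $t$ through $k$. At least $3g/4$ of its vertices lie at positions in $J_2$ that are thin for $(s,t)$. Each such vertex $r$ belongs to $W(s,t)$ and satisfies $k\in L_\ell(s,r)$. Since $|W(s,t)|\le gq$, the probability that $Q\cap W(s,t)=\{r\}$ for one of these $r$ is at least
$$\frac{3g}{4}\cdot\frac1{gq}\Bigl(1-\frac1{gq}\Bigr)^{gq}\ge\frac3{16q}.$$
In that event, entry $(s,t)$ of the product equals $d(s,t)$. Every witness of this value lies in $Q\cap W(s,t)$, so the reported witness is $r$. The repetitions are independent, and a union bound over the at most $n^3$ triples $(s,k,t)$ proves (3).

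Next we show that Step 3 finds a position. At most $g/4$ positions of $J_1$ are not thin for $(s,t)$. Because the pair is light, at most $g/4$ thin positions have $|L_\ell(s,t)|>4q$. So at least half of $J_1$ is thin with a layer of size at most $4q$. With high probability, every light pair has such a position among those chosen, and it passes the test by (3). Whichever passing position is used, (3) shows that the union is the whole layer.

Finally, with high probability every $Q$ has size $O(K/q)$. So Step 1 takes $\tilde O(qn^2(K/q)^{1-\delta})$ time and samples $\tilde O(K)$ vertices in total. Step 2 then takes $\tilde O(nK^2)$ time. Since $|C(s,t)|=\tilde O(q)$, Step 3 takes $\tilde O(q^2)$ time per pair. ∎

### 4.2 Backward Pass

Apply Lemma 4.3. In each phase, apply Lemma 4.4 and then apply Lemma 4.5 to the active pairs that remain. With high probability the result is a circuit for all the $P_{st}$, valid as an identity in $a$ and defined at $a=\mathbf 1$. Lemma 3.6 then gives all betweenness values in time proportional to the size of this circuit.

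By Theorems 4.1 and 4.2, the costs have the following exponents.

| Cost | Exponent of $n$ is at most |
|---|---|
| $n^\omega+nK^2+n^2q^2$ | $2.3$ |
| $H\,\mathrm{MM}(n,K,n)$ | $2+1/(4\kappa)<2.49939$ |
| $n^2K^{1-\delta}+qn^2(K/q)^{1-\delta}$ | $2+\kappa-\delta(\kappa-0.15)<2.49935$ |
| $(K/q)\,\mathrm{MM}(n,p,n)$ | $(\kappa-0.15)+2.14675<2.498$ |
| $(K/q)\,n^2K^2/p$ | $(\kappa-0.15)+2.14724<2.498$ |

This proves the following theorem.

**Theorem 4.6.** *With unit-cost arithmetic, a Monte Carlo algorithm computes the exact betweenness of all vertices of a directed unweighted graph, with high probability, in $O(n^{2.4994})$ time.*

## 5 Bit Complexity

Path counts can have $\Theta(n)$ bits, so the bounds above are not word RAM bounds. We now charge for the length of numbers, using words of $O(\log(nM))$ bits.

**Theorem 5.1.** *Let $T=Mn^\omega$ for undirected graphs with weights in $\{1,\dots,M\}$, and let $T=n^{2.4994}$ for directed unweighted graphs. The following hold on a word RAM.*

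*(a) Given an integer $b\ge\log_2 n$ such that all $\lambda_{st}\le2^b$, all betweenness values can be computed with relative error at most $2^{-b}$ in $\tilde O(bT)$ time. They are exact if shortest paths are unique. The algorithm is deterministic in the undirected case and Monte Carlo in the directed case.*

*(b) With no assumption on the counts, we can determine which vertices have exactly equal betweenness, with high probability, in $\tilde O(T)$ time.*

*Proof.* The distances and the wiring of the circuits need only numbers of $O(\log(nM))$ bits. We evaluate the circuits modulo a power of a prime $\wp$.

In the undirected case, let $\wp$ be a fixed prime that divides no denominator of the constants of the bilinear algorithm. In the directed case, let $\wp$ be a prime in $[n^c,2n^c]$, and perform the LUP decomposition of Lemma 4.3 modulo $\wp$. The Schwartz–Zippel argument still applies, and all divisors are then units modulo $\wp$. In both cases, the circuit and its reverse sweep commute with reduction modulo powers of $\wp$.

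(a) Work modulo the least power of $\wp$ that exceeds $2^{5b}$. Each operation takes $\tilde O(b)$ time, and the forward pass recovers every $\lambda_{st}$ exactly. Use the integer seeds $c_{st}=\lceil2^{2b}/\lambda_{st}\rceil$. Sum the resulting derivatives over the arcs entering $v$, and subtract $\sum_{s\ne v}c_{sv}\lambda_{sv}$. As in Lemma 3.6, the result is
$$\sum_{s\ne v\ne t}c_{st}\lambda_{st}(v).$$
This integer is smaller than the modulus, so we recover it exactly. It lies between $2^{2b}BC(v)$ and $(1+2^{-b})2^{2b}BC(v)$. It equals the former when shortest paths are unique.

(b) A shortest path from $s$ is determined by its vertex set, so $\lambda_{st}\le2^n$. Thus the product $\Pi$ of all nonzero $\lambda_{st}$, and all the numbers $\Pi\cdot(BC(u)-BC(v))$, are integers of $O(n^3)$ bits. For a large constant $c$, a random prime $\wp\in[n^c,2n^c]$ divides none of the nonzero ones, with high probability. Evaluate (1) modulo this prime and compare the residues. ∎

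## 6 Open Problems

1. Can all betweenness values of an undirected unweighted graph be computed with relative error $1/n$ in $\tilde O(n^\omega)$ word RAM time, even when the path counts are exponentially large?
2. Do betweenness and all-pairs distances have the same exponent on directed unweighted graphs? Our algorithm retains only part of the saving from a faster distance product.
3. Theorem 2.1 does not involve $M$. Can the linear dependence on $M$ in Theorem 3.7 be reduced without using long numbers?

## References

[1] A. Abboud, F. Grandoni, V. Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP, and diameter. *ACM Trans. Algorithms* 19(1), 2023.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] N. Alon, Z. Galil, O. Margalit. On the exponent of the all pairs shortest path problem. *J. Comput. Syst. Sci.* 54, 1997.

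[4] J. M. Anthonisse. The rush in a directed graph. Report BN 9/71, Stichting Mathematisch Centrum, 1971.

[5] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[6] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[7] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociology* 25(2), 2001.

[8] J. R. Bunch, J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28, 1974.

[9] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[10] D. G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28, 1991.

[11] T. M. Chan, V. Vassilevska Williams, Y. Xu. Algorithms, reductions and equivalences for small weight variants of all-pairs shortest paths. *ICALP*, 2021. arXiv:2102.06181.

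[12] T. M. Chan, V. Vassilevska Williams, Y. Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. *STOC*, 2023. arXiv:2303.14572.

[13] M. Cygan, H. N. Gabow, P. Sankowski. Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter, and matchings. *J. ACM* 62(4), 2015.

[14] P. Eirinakis, M. Williamson, K. Subramani. On the Shoshan–Zwick algorithm for the all-pairs shortest path problem. *J. Graph Algorithms Appl.* 21(2), 2017.

[15] L. C. Freeman. A set of measures of centrality based on betweenness. *Sociometry* 40(1), 1977.

[16] A. Karczmarz, P. Sankowski. Sensitivity and dynamic distance oracles via generic matrices and Frobenius form. *FOCS*, 2023. arXiv:2308.08870.

[17] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.

[18] S. Kintali. Betweenness centrality: algorithms and lower bounds. arXiv:0809.1906, 2008.

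[19] I. Kivimäki, B. Lebichot, J. Saramäki, M. Saerens. Two betweenness centrality measures based on randomized shortest paths. *Scientific Reports* 6, 2016.

[20] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[21] B. Saha, C. Ye. Simple, faster (min,+) matrix multiplication and APSP. arXiv:2610.20297, 2026.

[22] R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *J. Comput. Syst. Sci.* 51, 1995.

[23] A. Shoshan, U. Zwick. All pairs shortest paths in undirected graphs with integer weights. *FOCS*, 1999.

[24] A. Storjohann. High-order lifting and integrality certification. *J. Symbolic Comput.* 36, 2003.

[25] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[26] R. Yuster, U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms* 1(1), 2005.

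[27] U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *J. ACM* 49(3), 2002.
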